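# The Attainable Levels of Extremile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regression quantiles and regression extremiles are the median and the mean of the largest of $r$ draws from a conditional distribution. We determine how large $r$ can be when only the extremile curve is assumed smooth. The data consist of $n$ covariate values with $m$ nonnegative responses each. Apart from a small-ball condition on the design, the only further assumption is a relative moment bound of order $p>1$ on the maximum. As $r\to\infty$, uniformly consistent estimation at a point is possible if and only if $m\to\infty$ and $r\leqslant m\,n^{o(1)}$. An explicit weighted least squares estimator covers this range, whereas linear smoothers of within-group estimates fail in mean square beyond the order $m\min(m,\log n)$. The minimax relative error is of exact order $1/m+\log(r/m)/\log n$, capped at one, when $r/m$ is large and its logarithm exceeds a fixed power of $\min(m,\log n)$. The barrier persists for constant curves and densities arbitrarily close to a known Fréchet density, where the quantile is estimable up to $r=o(mn)$. For unreplicated data with $d$ covariates, an $s$-Hölder conditional distribution function ($s\leqslant1$) and a worst-case design, the barrier is $n^{s/(s+d)+o(1)}$.

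**Keywords:** Asymmetric least squares; Elicitability; Extrapolation; Minimax rates; Rational approximation; Regression extremiles.

## 1 Introduction

Quantile regression needs a model for one curve only. If the conditional $\tau$th quantile $q_\tau(x)$ of $Y$ given $X=x$ is smooth or linear in $x$, observations at different covariate values can be pooled, however the rest of the conditional distribution function $F(\cdot|x)$ varies. Pooling remains effective in the tail. Under suitable tail conditions, linear quantile regression is consistent as long as the expected number of exceedances in the whole sample diverges (Chernozhukov [5]).

Daouia *et al.* [7, 8] proposed extremiles as a coherent, least squares alternative to quantiles. For $\tau\in[1/2,1)$, put $r=\log(1/2)/\log\tau$ and let $Z_x$ have distribution function $F(\cdot|x)^r$. For integer $r$, this is the largest of $r$ independent responses. The median of $Z_x$ is $q_\tau(x)$, and its mean is the regression extremile. For nonnegative responses,

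$$\xi_\tau(x)=\mathbb E(Z_x)=\int_0^\infty\{1-F(y|x)^r\}\,dy. \tag{1}$$

The available estimators of (1) assume much more than a model for this curve. The local linear estimator of [8] takes its weights from an estimate of $F(\cdot|x)$, and requires the whole conditional distribution to be smooth in $x$. For $\tau\to1$, the same paper extrapolates a quantile estimator under second-order regular variation. Jiang *et al.* [11] assume that all conditional quantiles are linear. The underlying difficulty is that extremiles other than the mean are not elicitable by a loss function of one observation (Ziegel [16]).

The interpretation as an expected maximum points to another source of information, namely replicated responses. Suppose that $m$ responses are available at each of $n$ covariate values. If $r\leqslant m$ is an integer, one can simply regress an observed maximum on $X$. In risk assessment, however, $r$ is far larger than $m$. A typical case is that of $n$ gauging stations with $m$ years of records each [10], when the target is the expected largest flood in $r$ years. For the median of that flood, the data can be worth $mn$ years. We ask what they are worth for its mean.

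The answer is $m\,n^{o(1)}$ years. Under the design, smoothness and moment conditions of Section 3, we obtain:

1. an explicit asymmetric least squares estimator that uses neither an estimate of $F(\cdot|x)$ nor a tail index;
2. the exact order of the minimax error at high levels;
3. a necessary and sufficient condition on $(n,m,r)$ for uniform consistency as $\tau\to1$, which is unchanged for nearly Fréchet responses;
4. the corresponding condition for unreplicated data, under a Hölder condition and a worst-case design.

The closest earlier work has two strands. Casalaina-Martin *et al.* [4] introduced loss functions of several observations, and showed that mixtures on level sets and non-algebraic level sets obstruct exact elicitation. Frongillo *et al.* [9] used such losses for regression, by grouping nearby observations, for functionals that are exactly elicitable in this sense. Our concern is the unavoidable error when there are far too few replicates for exact elicitation. The second strand is the unseen species problem, where polynomial approximation permits extrapolation by a factor of order $\log n$ and no more [14, 15]. That barrier reappears here for linear smoothers. Smoothness of the target curve allows the groups to be reweighted, which replaces polynomial by rational approximation and moves the barrier to $n^{o(1)}$.

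Section 2 constructs the least squares criterion and Section 3 studies the resulting estimator. Section 4 gives the lower bounds and the attainable levels. Section 5 discusses what remains open. All proofs are in the supplement that follows the references.

## 2 A least squares criterion for replicated responses

Let $Y_1,\dots,Y_m$ be independent with distribution function $F$ on $[0,\infty)$, possibly with atoms. Let $r\geqslant m$, let $Z$ have distribution function $F^r$, and write $\xi(F)=\mathbb E(Z)$.

Fix $p>1$, a scale $\sigma>0$ and an integer $1\leqslant k\leqslant m/2$. Form $2k$ disjoint blocks of $\lfloor m/(2k)\rfloor$ responses, with maxima $B_1,\dots,B_{2k}$. Set

$$\rho=\frac{r}{\lfloor m/(2k)\rfloor},\qquad y_j=\sigma\Big\{\Big(1-\frac j{k+1}\Big)^{-1/(p-1)}-1\Big\},\quad 0\leqslant j\leqslant k .$$

Note that $2k\leqslant\rho\leqslant4kr/m$. Define universal coefficients $a_q$ by

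$$1-\exp\{1-(1-w)^{-1/2}\}=\sum_{q\geqslant1}a_qw^q,\qquad |w|<1. \tag{2}$$

**Definition 1** *Let $V_j=\{1+\rho\,\mathbb 1(B_{2j-1}>y_j)\}\{1+\rho\,\mathbb 1(B_{2j}>y_j)\}$. The weight and the pseudo-response of the group are*

$$W=\prod_{j=1}^kV_j,\qquad U=\sum_{1\leqslant j\leqslant l\leqslant k}(y_j-y_{j-1})\,a_{l-j+1}\prod_{i=j}^l\Big(1-\frac1{V_i}\Big).$$

Thus each exceedance multiplies the weight by $1+\rho$. Neither $W$ nor $U$ involves $F$.

**Proposition 1** *There is a constant $C$, depending on $p$ only, such that whenever $\mathbb E(Z^p)<\infty$,*

$$\Big|\arg\min_{\theta\in\mathbb R}\mathbb E\{W(U-\theta)^2\}-\xi(F)\Big|\leqslant\frac{C\sigma}{k}\,\mathbb E\Big(1+\frac Z\sigma\Big)^p .$$

The constant does not depend on $r$. With $k=\lfloor m/2\rfloor$, a squared loss in $m$ observations therefore recovers extremiles of arbitrarily high order to within $O(1/m)$, on the scale of $Z$.

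The minimizer $\mathbb E(WU)/\mathbb E(W)$ is a rational function of $F$. It is classical that rational functions approximate $e^{-\lambda}$ uniformly on $[0,\infty)$ [6], and the device of clearing the denominators of several approximants goes back to [2]. Here the monotonicity of $F$ lets neighboring thresholds share their denominators, so that two blocks per threshold suffice.

## 3 Estimation method

We observe independent copies $(X_i,Y_{i1},\dots,Y_{im})$, $i=1,\dots,n$, with $n\geqslant3$ and $X_i\in\mathbb R^d$. Given $X_i$, the responses are independent and nonnegative, with distribution function $F(\cdot|X_i)$. The point of interest is $x=0$, and $\|\cdot\|$ is the supremum norm.

### 3.1 Weighted least squares kernel smoothing

For fixed $p>1$ and $M>1$, let $\mathcal P$ be the class of models satisfying the following conditions, for all $x$ in the support of $X$:

(A1) $\mathbb P(\|X\|\leqslant h)\geqslant h^d/M$ for $0<h\leqslant1$;

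(A2) $0<\xi_\tau(x)<\infty$ and $|\log\xi_\tau(x)-\log\xi_\tau(0)|\leqslant M\|x\|$;

(A3) $\mathbb E(Z_x^p)\leqslant M\,\xi_\tau(x)^p$.

These are conditions one would impose for mean regression if $Z_X$ were observed. They require no regular variation, no knowledge of scale, and no continuity of $x\mapsto F(\cdot|x)$. The minimax relative error is

$$R(n,m,r)=\inf_T\sup_{\mathcal P}\mathbb E\min\Big\{\Big|\frac{T}{\xi_\tau(0)}-1\Big|,1\Big\},$$

where $T$ ranges over all estimators. We call $T$ *uniformly consistent* over a class if the supremum of this expected loss over the class tends to zero. For $r\geqslant m$, write

$$t=\frac rm,\qquad L=\min(m,\log n),\qquad \delta=\min\Big\{1,\ \frac1m+\frac{\log(t+L)}{\log n}\Big\}.$$

The estimator uses the $N$ groups with $\|X_i\|\leqslant h$. Put $c_0=(8^pM)^{-1/(p-1)}$. Take the $\lceil c_0N/(2\rho)\rceil$th largest of the first block maxima of these groups, and round it up to a number $\widehat\sigma\in\{2^j:j\in\mathbb Z\}$. Compute $(W_i,U_i)$ with $\sigma=\widehat\sigma$, and set

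$$\widehat\xi_\tau(0)=\arg\min_{\theta}\sum_{\|X_i\|\leqslant h}W_i(U_i-\theta)^2=\frac{\sum_{\|X_i\|\leqslant h}W_iU_i}{\sum_{\|X_i\|\leqslant h}W_i}. \tag{3}$$

The estimator is set to zero whenever this recipe is undefined.

**Theorem 1** *Let $r\geqslant m$, $h=n^{-1/(2d)}$ and $k=\lfloor1/(60\delta)\rfloor$. Then, for a constant $C=C(p,M,d)$,*

$$\sup_{\mathcal P}\mathbb E\min\Big\{\Big|\frac{\widehat\xi_\tau(0)}{\xi_\tau(0)}-1\Big|,1\Big\}\leqslant C\delta .$$

### 3.2 The role of the weights

A more familiar procedure computes an estimate within each group and then regresses these estimates on the covariates. Kernel, local polynomial and ordinary least squares fits of this kind have the form

$$T=\sum_{i=1}^nw_i(X_1,\dots,X_n)\,\varphi(Y_{i1},\dots,Y_{im}),\qquad\sum_{i=1}^nw_i=1. \tag{4}$$

**Proposition 2** *There are $c,C>0$, depending on $(p,M)$, such that if $r\geqslant Cm\min(m,\log n)$, every estimator (4) has $\sup_{\mathcal P}\mathbb E\{T/\xi_\tau(0)-1\}^2\geqslant c$.*

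The two limits, $m^2$ and $m\log n$, are those known for polynomial approximation of monomials [13] and for unseen species [14]. By Theorem 1, weights that depend on the responses overcome both.

## 4 Extremal regression

### 4.1 Minimax rate

**Theorem 2** *For each $\kappa\in(0,1]$ there are $c,t_0>0$, depending on $(\kappa,p,M)$, such that if $t\geqslant\max(t_0,L^{1+\kappa})$, then*

$$R(n,m,r)\geqslant c\,\delta^{\,1+10/\log\log t}.$$

*The bound already holds for bounded responses, a uniformly distributed covariate and a constant extremile curve.*

The exponent in Theorem 1 is thus optimal as $t\to\infty$, from just above the range of linear smoothers onward. At higher levels the two bounds agree up to constants.

**Corollary 1** *Fix $\kappa>0$. If $t$ is sufficiently large and $\log t\geqslant L^\kappa$, then, with constants depending on $(\kappa,p,M,d)$ only,*

$$R(n,m,r)\asymp\min\Big\{1,\ \frac1m+\frac{\log(r/m)}{\log n}\Big\}.$$

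The term $1/m$ is an identification error, which no number of groups removes. The second term is the cost of extrapolation. Since the lower bound uses constant curves, assuming a linear extremile model would not improve the rate.

### 4.2 Attainable levels

The distributions behind Theorem 2 are discrete. The next result shows that the limit on $r$ is not due to irregular distributions.

Fix $\gamma\in(0,1/p)$ and $\epsilon\in(0,1/2]$, and let $f_\gamma$ be the density of the Fréchet distribution function $\exp(-y^{-1/\gamma})$. Let $\mathcal P_0$ consist of the models in which $X$ is uniform on $[-1,1]^d$, both $\xi_\tau(\cdot)$ and $q_\tau(\cdot)$ are constant, and the conditional densities satisfy

$$(1-\epsilon)f_\gamma(y)\leqslant f(y|x)\leqslant(1+\epsilon)f_\gamma(y),\qquad y>0. \tag{5}$$

Under (5), $\mathbb P(Z_x>r^\gamma y)\leqslant\frac32y^{-1/\gamma}$ and $\mathbb P(Z_x>r^\gamma)$ is bounded away from zero. Hence $\mathcal P_0\subset\mathcal P$ for all $r$ if $M$ is large enough, which we assume from now on.

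**Theorem 3** *Let $\tau=\tau_n\to1$ and $m=m_n$. The following are equivalent:*

*(i) some estimator of $\xi_\tau(0)$ is uniformly consistent over $\mathcal P$;*

*(ii) some estimator of $\xi_\tau(0)$ is uniformly consistent over $\mathcal P_0$;*

*(iii) $m\to\infty$ and $\limsup_{n\to\infty}\log(r/m)/\log n\leqslant0$.*

*By contrast, the pooled empirical quantile is uniformly consistent for $q_\tau(0)$ over $\mathcal P_0$ whenever $r=o(mn)$.*

There is no conflict with Theorem 2 of [8], which concerns one fixed distribution with a second-order regularly varying tail. Each of our least favorable distributions coincides with the Fréchet law outside an interval $[2r^\gamma,4r^\gamma]$, which moves with the level.

### 4.3 Regression without replicates

We return to the sampling scheme of [8], in which $m=1$. Neighboring observations can act as replicates under the following condition, for some $s\in(0,1]$:

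(A4) $\sup_y|F(y|x)-F(y|x')|\leqslant M\|x-x'\|^s$ on the support of $X$.

**Theorem 4** *Let $m=1$, $\tau=\tau_n\to1$ and $M\geqslant3^d$. An estimator that is uniformly consistent over the models satisfying (A1)–(A4) exists if and only if*

$$\limsup_{n\to\infty}\frac{\log r}{\log n}\leqslant\frac s{s+d}.$$

*The condition remains necessary if $\xi_\tau(\cdot)$ and $q_\tau(\cdot)$ are constant, (5) holds, and $X$ has a density bounded by one.*

In this last subclass, the pooled empirical quantile is consistent for $r=o(n)$ in every dimension. A parametric model for the curve thus removes the curse of dimensionality from the attainable levels of quantile regression, but not from those of extremile regression. The least favorable design density depends on $n$ and vanishes on a grid of strips, as (A1) allows.

## 5 Concluding remarks

Extremiles and quantiles are often treated as interchangeable in the tail, since they are asymptotically proportional under regular variation. When only the curve is modeled, they behave very differently. In $\mathcal P_0$, pooling $n$ groups multiplies the reach of quantile regression by $n$ and that of extremile regression by $n^{o(1)}$. Uniformly consistent estimation beyond that range must rest on further assumptions about the conditional distributions.

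Three questions remain open. We do not know whether the factor $\delta^{10/\log\log t}$ in Theorem 2 can be removed outside the range of Corollary 1. We do not claim that Theorem 1 is sharp for $t<L^{1+\kappa}$. Necessity in Theorem 4 is not established for a fixed positive design density. Finally, the rates are logarithmic in $n$, and the tuning of (3) was chosen for the proofs rather than for moderate samples.

# Supplementary Material

## A Proofs

The letters $c,C$ denote positive constants that do not depend on $n,m,r$. We use two classical inequalities (see [3]). If $P$ is a univariate polynomial of degree at most $k$ and $I\subset I'$ are compact intervals, then

$$\max_I|P'|\leqslant\frac{2k^2}{|I|}\max_I|P|\quad\text{(Markov)},\qquad\max_{I'}|P|\leqslant\Big(\frac{4|I'|}{|I|}\Big)^k\max_I|P|. \tag{A.1}$$

We also use the elementary bound

$$0\leqslant e^{-\lambda}-(1-\lambda/\rho)^\rho\leqslant\lambda^2e^{-\lambda}/\rho,\qquad\rho\geqslant1,\quad0\leqslant\lambda\leqslant\rho. \tag{A.2}$$

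**Proof of Proposition 1.** By scaling, take $\sigma=1$. Write $\mathcal E=\mathbb E(1+Z)^p/k$, $g_j=y_j-y_{j-1}$ and $g_0=0$. The spacings $g_j$ increase, and

$$g_j\leqslant\frac{(1+y_j)^p}{(p-1)(k+1)}\leqslant\frac Ck(1+y_{j-1})^p,\qquad(1+y_k)^{p-1}=k+1 .$$

Let $S$ be the number of $j\in\{1,\dots,k\}$ with $y_j<Z$. By the last display, both $Z-y_S$ and $g_S$ lie in $[0,C(1+Z)^p/k]$. Since $\mathbb E(y_S)=\sum_jg_j\mathbb P(Z>y_j)$, this sum is within $C\mathcal E$ of $\xi(F)$.

Put $\lambda_j=\rho\,\mathbb P(B_1>y_j)$, so that $\mathbb P(Z>y_j)=1-(1-\lambda_j/\rho)^\rho$. Using (A.2), $\lambda^2e^{-\lambda}\leqslant2(1-e^{-\lambda})$ and $\rho\geqslant2k$, we obtain

$$\Big|\xi(F)-\sum_{j=1}^kg_j(1-e^{-\lambda_j})\Big|\leqslant C\mathcal E. \tag{A.3}$$

Let $w_j=1-(1+\lambda_j)^{-2}$ for $j\leqslant k$ and $w_j=0$ for $j>k$. This sequence is nonincreasing, and $w_j\leqslant1-e^{-2\lambda_j}\leqslant2\mathbb P(Z>y_j)$ for $j\leqslant k$. By (2), $1-e^{-\lambda_j}=\sum_qa_qw_j^q$.

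On the unit disc, $\zeta=(1-w)^{-1/2}$ satisfies $|\arg\zeta|\leqslant\pi/4$. The third derivative of (2) is a polynomial in $\zeta$ times $e^{-\zeta}$, so it is bounded there. Cauchy's estimate gives $a_q=O(q^{-3})$, whence $\sum_qq|a_q|<\infty$.

The $V_j$ are independent with means $(1+\lambda_j)^2$, and multiplying $W$ by $1-1/V_i$ replaces the factor $V_i$ by $V_i-1$. The minimizer is therefore

$$\frac{\mathbb E(WU)}{\mathbb E(W)}=\sum_{q\geqslant1}a_q\sum_{j=1}^kg_j\,w_jw_{j+1}\cdots w_{j+q-1}.$$

The product lies between $w_{j+q-1}^q$ and $w_j^q$. Telescoping, monotonicity of $(g_j)$ and summation by parts give

$$\sum_{j=1}^kg_j(w_j^q-w_{j+q-1}^q)\leqslant q\sum_{l=1}^kg_l(w_l^q-w_{l+1}^q)=q\sum_{l=1}^k(g_l-g_{l-1})w_l^q\leqslant2q\,\mathbb E(g_S)\leqslant Cq\,\mathcal E .$$

Multiply by $|a_q|$, sum over $q$ and use (A.3). ∎

The next lemma is used for both Theorem 1 and Theorem 4.

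**Lemma A.1.** *Consider $N$ independent groups, the $i$th consisting of $m\leqslant r$ independent draws from $F_i$. Let $Z_i\sim F_i^r$. Suppose that, for some $\theta>0$ and all $i$, $|\xi(F_i)/\theta-1|\leqslant\eta\leqslant1/4$ and $\mathbb E(Z_i^p)\leqslant M(2\theta)^p$. For $1\leqslant k\leqslant m/2$, the estimator $\widehat\theta$ computed from these groups as in (3) satisfies, with $C=C(p,M)$,*

$$\mathbb P\big(|\widehat\theta/\theta-1|>\eta+C/k\big)\leqslant C(1+\rho)^{5k}/N .$$

**Proof of Lemma A.1.** Let $\lambda_i(y)=\rho\,\mathbb P(B_{i1}>y)$, where $B_{i1}$ is the first block maximum of group $i$. Then $1-e^{-\lambda_i(y)}\leqslant\mathbb P(Z_i>y)\leqslant\lambda_i(y)$. By Hölder's inequality,

$$3\theta/4\leqslant\mathbb E(Z_i)\leqslant\theta/2+2\theta M^{1/p}\,\mathbb P(Z_i>\theta/2)^{1-1/p},$$

so $\lambda_i(\theta/2)\geqslant c_0$. The moment bound also gives $\lambda_i(C_0\theta)\leqslant c_0/4$ for a constant $C_0$.

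Apply Chebyshev's inequality to the numbers of $B_{i1}$ above these two levels. It shows that $\widehat\sigma\in(\theta/2,2C_0\theta]$ except with probability at most $C\rho/N$. This interval contains a bounded number of powers of two. By a union bound, it suffices to treat a deterministic $\sigma$ in it.

For such $\sigma$, Proposition 1 gives $|\mathbb E(W_iU_i)/\mathbb E(W_i)-\theta|\leqslant\theta(\eta+C_1/k)$. Put $\theta_+=\theta\{1+\eta+(C_1+1)/k\}$. We have $1\leqslant W_i\leqslant(1+\rho)^{2k}$ and $|U_i|\leqslant C\theta k^{1/(p-1)}$. Hence $\sum_iW_i(U_i-\theta_+)$ has mean at most $-N\theta/k$ and variance at most $CN\theta^2k^{2/(p-1)}(1+\rho)^{4k}$. It follows that

$$\mathbb P(\widehat\theta>\theta_+)\leqslant Ck^{2p/(p-1)}(1+\rho)^{4k}/N\leqslant C(1+\rho)^{5k}/N .$$

The lower deviation is treated in the same way. □

**Proof of Theorem 1.** Since $\delta\geqslant\log2/\log n$ and the loss is at most one, we may assume that $n$ is large and $\delta\leqslant1/60$. Then $1\leqslant k\leqslant\min(m/2,L)$ and $1+\rho\leqslant1+4Lt\leqslant(t+L)^3$. Consequently $(1+\rho)^{5k}\leqslant n^{1/4}$.

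By (A1), $N\geqslant\sqrt n/(2M)$ except with probability $O(n^{-1/2})$. Given the covariates, Lemma A.1 applies with $\theta=\xi_\tau(0)$ and $\eta=e^{Mh}-1$. The risk is therefore at most $C(h+1/k+n^{-1/4})\leqslant C\delta$. ∎

**Proof of Proposition 2.** Put $a=\min(1,M^{1/p}-1)$, so that every distribution on $[1,1+a]$ satisfies (A3). Let $X$ be uniform on $[-1,1]^d$. Independently of $X$, let each response equal $1+a$ with probability $u$ and $1$ otherwise. Then $\xi_\tau=1+a\{1-(1-u)^r\}$, and $P(u)=\mathbb E(\varphi)$ is a polynomial of degree at most $m$. Moreover,

$$\mathbb E(T-\xi_\tau)^2\geqslant\{P(u)-\xi_\tau\}^2+\operatorname{Var}(\varphi)/n.$$

Suppose that $r\geqslant m$ and that the left-hand side is at most $(a/20)^2$ for all $u$. Then $|P|\leqslant3$ on $[0,1]$, $\mathbb E(\varphi^2)\leqslant10n$ and $P(1/r)-P(0)\geqslant a/2$. Markov's inequality gives $r\leqslant Cm^2$.

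If $m\geqslant2\log n$, put $u_0=(\log n)/m$. For complex $|\zeta|\leqslant4u_0$, the Cauchy–Schwarz inequality under $u=u_0$ yields

$$|P(\zeta)|^2\leqslant10n\Big\{1+\frac{|\zeta-u_0|^2}{u_0(1-u_0)}\Big\}^m\leqslant10n^{51}.$$

By Cauchy's estimates, a Taylor polynomial of $P$ of degree $O(\log n)$ is within $a/8$ of $P$ on $[0,u_0]$. Markov's inequality on this interval gives $a/4\leqslant C(\log n)^2/(u_0r)$, that is, $r\leqslant Cm\log n$. In all cases $r\leqslant CmL$, which proves the claim. ∎

The lower bounds use priors with matching moments, as in [12, 15]. The additional difficulty is that each prior must be supported on an exact level set of the extremile.

**Lemma A.2.** *Let $F_z$ be distributions that satisfy (A3) and depend affinely on a finite-dimensional parameter $z$. Suppose that $F_z-F_0$ has total variation norm at most $\nu$. Let $\Pi,\Pi'$ be finitely supported priors with the same moments up to degree $k$, on whose supports $\xi(F_z)$ equals $\theta$ and $\theta'$ respectively, where $0<\theta<\theta'$. Then the total variation distance between $\int F_z^{\otimes m}d\Pi$ and $\int F_z^{\otimes m}d\Pi'$ is at most*

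$$\chi=\sum_{k<j\leqslant m}(m\nu)^j/j!\,.$$

*If $n\chi\leqslant1/4$, every estimator has risk at least $(\theta'-\theta)/(4\theta')$ in some model with $X$ uniform on $[-1,1]^d$, conditional distributions among the $F_z$, and a constant extremile curve.*

**Proof of Lemma A.2.** Expand $\{F_0+(F_z-F_0)\}^{\otimes m}$. The terms with $j$ factors $F_z-F_0$ are polynomials of degree at most $j$ in $z$, and their norms sum to at most $\binom mj\nu^j$. For $j\leqslant k$ they have the same integral under both priors. This proves the first claim.

Split $[-1,1]^d$ into $2n^2$ cells of equal volume. Give each cell a parameter $z$ drawn independently from $\Pi$, or else from $\Pi'$. With probability at least $3/4$ the covariates occupy distinct cells, and the groups are then independent draws from the corresponding mixture. The two laws of the data are thus at distance at most $1/4+n\chi\leqslant1/2$. For any value of the estimator, the losses at $\theta$ and $\theta'$ sum to at least $(\theta'-\theta)/\theta'$. The second claim follows. □

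We now show that a polynomial separating two close level sets must grow very fast. Forcing growth block by block through Markov's inequality is an idea of Beigel [1]. Here we must also return to the level set after each block. We do so with compensating variables at several nested scales, and bound the cost of moving them by the growth itself.

For a vector $z\geqslant0$, let $|z|$ be the sum of its coordinates. Put $\Sigma(H)=\{z\geqslant0:|z|\leqslant H\}$ and $\|Q\|_H=\max_{\Sigma(H)}|Q|$. Let $Q$ have degree at most $k$. Apply Markov's inequality on the segments from $z\in\Sigma(H)$ to $0$ and to another vertex of $\Sigma(H)$, and subtract. This gives, for every partial derivative,

$$\|\partial Q\|_H\leqslant(4k^2/H)\,\|Q\|_H. \tag{A.4}$$

Fix an integer $J\geqslant3$. Let $\phi_0(z)=e^{-z}$ for scalar $z$. For $i\geqslant1$, let $z=(z^1,\dots,z^J,b)$, where each $z^j$ is an argument of $\phi_{i-1}$ and $b$ is a scalar, and set

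$$\phi_i(z)=e^{-b}\Big\{\frac12+\frac1{2J}\sum_{j=1}^J\phi_{i-1}(z^j)\,e^{-|z^{j+1}|-\dots-|z^J|}\Big\}.$$

By induction, there are points $0<u_1<u_2<\cdots$, one for each coordinate $z_q$ and the last equal to $1$, such that

$$\phi_i(z)=\int_0^1e^{-\lambda_z(u)}du,\qquad\lambda_z(u)=\sum_{q:\,u_q>u}z_q. \tag{A.5}$$

Indeed, one rescales the points of $z^j$ into $((j-1)/(2J),j/(2J)]$ and places $b$ at $1$. In particular $e^{-|z|}\leqslant\phi_i(z)\leqslant e^{-z_{\rm last}}$, where $z_{\rm last}$ is the last coordinate.

Fix also integers $k,\ell\geqslant1$ and a number $\omega$, and put

$$H_i=\omega k^2+3i,\qquad\Delta_i=(16J)^{-i}/10,\qquad h_0=\Delta_\ell/J .$$

Say that $Q$ *cuts* $\phi_i$ if there is $v\in[1/4,1/2]$ with the following property: $Q$ has a zero on every segment in $\Sigma(H_i)$ that joins a point where $\phi_i\leqslant v-\Delta_i$ to a point where $\phi_i\geqslant v+\Delta_i$.

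**Lemma A.3.** *Suppose that $J\log(64J)\leqslant\frac14\log\omega$ and $e^{-\omega/32}\leqslant\Delta_\ell$. For $0\leqslant i\leqslant\ell$, every nonzero polynomial $Q$ of degree at most $k$ that cuts $\phi_i$ satisfies*

$$\log\frac{\|Q\|_{H_i}}{\|Q\|_{h_0}}\geqslant G_i:=\frac12\Big(\frac J3\Big)^i\log\omega .$$

**Proof of Lemma A.3.** For $i=0$, we have $\phi_0(0)\geqslant v+\Delta_0$ and $\phi_0(2)\leqslant v-\Delta_0$, so $Q$ has a zero in $[0,2]$. By (A.4), $\|Q\|_{h_0}\leqslant(8/\omega)\|Q\|_{H_0}\leqslant\omega^{-1/2}\|Q\|_{H_0}$.

Let $i\geqslant1$, assume the result for $i-1$, and let $G\geqslant0$ be the logarithm in the statement. For $0\leqslant j\leqslant J$, define

$$S_j=\{z\geqslant0:\ |z^1|+\dots+|z^j|\leqslant H_{i-1},\ \ |z^l|\leqslant h_0\text{ for }l>j,\ \ b\leqslant2\},\qquad\mu_j=\max_{S_j}|Q| .$$

Since $\Sigma(h_0)\subset S_j\subset\Sigma(H_i)$, we have $\|Q\|_{h_0}\leqslant\mu_j\leqslant e^G\|Q\|_{h_0}$. Put $D=\lfloor4G/\log\omega\rfloor+1$. We shall prove that

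$$\log(\mu_j/\mu_{j-1})\geqslant G_{i-1}-D\log(64J),\qquad1\leqslant j\leqslant J. \tag{A.6}$$

Write a maximizer of $|Q|$ on $S_{j-1}$ as $(x,w^\circ,y,b^\circ)$. Here $x$ collects the blocks before the $j$th, $w^\circ$ is the $j$th block, and $y$ collects the later blocks.

*Step 1: saturating the earlier blocks.* If $j=1$, $x$ is empty and there is nothing to do. Otherwise, let $\mathbf e$ be the unit vector of the last coordinate of $x$, put $\alpha=1/(32k^2)$, and define the affine map

$$x(w)=(1-|w|/H_{i-1})\{(1-\alpha)x+\alpha H_{i-1}\mathbf e\},\qquad w\in\Sigma(H_{i-1}).$$

Then $|x(w)|+|w|\leqslant H_{i-1}$, and the last coordinate of $x(w)$ plus $|w|$ is at least $\alpha H_{i-1}\geqslant\omega/32$. The $\ell_1$ distance from $x(w^\circ)$ to $x$ is at most $2\alpha H_{i-1}+1$. Apply (A.4) to $Q(\cdot,w^\circ,y,b^\circ)$, whose norm on $\Sigma(H_{i-1})$ is $\mu_{j-1}$. This gives $|Q(x(w^\circ),w^\circ,y,b^\circ)|\geqslant\mu_{j-1}/2$.

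*Step 2: returning to the level set.* Let

$$I_j=\Big\{\log\frac{2J-j+v'}{2Jv}:\ v'\in[1/4,1/2]\Big\}.$$

This is a subinterval of $[0,\log4]$ of length at least $1/(8J)$. The polynomial $P(b)=Q(x(w^\circ),w^\circ,y,b)$ has $\max_{[0,2]}|P|\geqslant\mu_{j-1}/2$. By $D$ applications of (A.4), it differs on $[0,2]$ from its Taylor polynomial of degree $D-1$ by at most

$$(8/\omega)^De^G\mu_{j-1}\leqslant\omega^{-D/4}\mu_{j-1}\leqslant(64J)^{-D}\mu_{j-1}.$$

Apply the second inequality in (A.1) to this Taylor polynomial, with $I=I_j$ and $I'=[0,2]$. We find $b_j\in I_j$ such that

$$|P(b_j)|\geqslant\{\tfrac14(64J)^{-(D-1)}-(64J)^{-D}\}\mu_{j-1}\geqslant(64J)^{-D}\mu_{j-1}.$$

Let $v'\in[1/4,1/2]$ correspond to $b_j$.

*Step 3: restricting to the $j$th block.* The affine map $\iota(w)=(x(w),w,y,b_j)$ sends $\Sigma(H_{i-1})$ into $S_j$. In the sum defining $\phi_i(\iota(w))$, the terms before the $j$th are at most $e^{-\omega/32}\leqslant\Delta_i$, by Step 1. The $j$th term is within $Jh_0\leqslant\Delta_i$ of $\phi_{i-1}(w)$, and the later terms are within $\Delta_i$ of $1$. Therefore

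$$\Big|\phi_i(\iota(w))-v-\frac{e^{-b_j}}{2J}\{\phi_{i-1}(w)-v'\}\Big|\leqslant\Delta_i .$$

Since $e^{-b_j}\Delta_{i-1}/(2J)\geqslant2\Delta_i$ and $\iota$ maps segments to segments, $Q\circ\iota$ cuts $\phi_{i-1}$ at $v'$. It has degree at most $k$, and

$$\|Q\circ\iota\|_{h_0}\geqslant|P(b_j)|\geqslant(64J)^{-D}\mu_{j-1}>0,\qquad\|Q\circ\iota\|_{H_{i-1}}\leqslant\mu_j .$$

The induction hypothesis now gives (A.6).

Sum (A.6) over $j$. Since $JD\log(64J)\leqslant G+\frac14\log\omega\leqslant G+G_{i-1}/2$, we get $2G\geqslant(J-1/2)G_{i-1}$. Hence $G\geqslant(J/3)G_{i-1}=G_i$. □

**Proof of Theorem 2.** Throughout, $t_0$ is taken large enough in terms of $\kappa$. Set

$$\omega=t^{\kappa/8},\qquad k=\min\Big\{m,\Big\lceil\frac{\log n}{\log\omega}\Big\rceil\Big\},\qquad A=5+\frac{64}\kappa .$$

We have $k\leqslant2L\leqslant2t^{1-\kappa/2}=2t\omega^{-4}$. In particular $k\leqslant\omega^{8/\kappa}$ and $4\omega k^2\leqslant tm=r$. Since $L\leqslant t$, we also have $k\leqslant C/\delta$. Choose

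$$\ell=\Big\lceil\frac{2\log(Ak)}{\log\log\omega}\Big\rceil,\qquad J=\lceil3(Ak)^{1/\ell}\rceil\leqslant4(Ak)^{1/\ell}\leqslant4\sqrt{\log\omega}.$$

Then $H_\ell\leqslant4\omega k^2\leqslant r$, and

$$\Delta_\ell\geqslant\frac{64^{-\ell}}{10Ak}\geqslant\frac1{640}(Ak)^{-1-9/\log\log\omega}\geqslant\frac1{640}(Ak)^{-2}. \tag{A.7}$$

It follows that the hypotheses of Lemma A.3 hold, that $1/r\leqslant\Delta_\ell/2$, and that $4H_\ell/h_0\leqslant\omega^2k^4\leqslant\omega^{2+32/\kappa}$.

Apply the second inequality in (A.1) along rays from the origin. Every nonzero $Q$ of degree at most $k$ then satisfies

$$\log\frac{\|Q\|_{H_\ell}}{\|Q\|_{h_0}}\leqslant\Big(2+\frac{32}\kappa\Big)k\log\omega<\frac12Ak\log\omega\leqslant G_\ell .$$

By Lemma A.3, no such polynomial cuts $\phi_\ell$.

Let $a=\min(1,M^{1/p}-1)$, and let $u_q$ be the points in (A.5) for $i=\ell$. For $z\in\Sigma(H_\ell)$, let $F_z$ put mass $z_q/r$ at $1+au_q$ and the remaining mass at $1$. Then

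$$\xi(F_z)=1+a\{1-\phi^*(z)\},\qquad\phi^*(z)=\int_0^1\{1-\lambda_z(u)/r\}^r\,du,$$

and $|\phi^*-\phi_\ell|\leqslant1/r\leqslant\Delta_\ell/2$ by (A.2).

Consider the nonempty compact sets $E_\pm=\{z\in\Sigma(H_\ell):\phi^*(z)=(1\pm\Delta_\ell)/2\}$. Map each $z$ to the vector of its monomials of degrees $1$ to $k$. Suppose that the images of $E_+$ and $E_-$ had disjoint convex hulls. A separating hyperplane would give a polynomial $Q$ of degree at most $k$ that is positive on $E_+$ and negative on $E_-$. Every segment from $\{\phi_\ell\leqslant1/2-\Delta_\ell\}$ to $\{\phi_\ell\geqslant1/2+\Delta_\ell\}$ meets both sets, by continuity of $\phi^*$. So $Q$ would cut $\phi_\ell$ at $v=1/2$, which is impossible.

The hulls therefore intersect. This gives finitely supported priors on $E_+$ and $E_-$ with equal moments up to degree $k$. Their extremiles lie in $[1,2]$ and differ by $a\Delta_\ell$.

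Apply Lemma A.2 with $\nu=8\omega k^2/r$. If $k=m$, then $\chi=0$. Otherwise $\omega^k\geqslant n$, and for $j>k$,

$$\frac{(m\nu)^j}{j!}\leqslant\Big(\frac{8e\omega k}t\Big)^j\leqslant(16e\omega^{-3})^j\leqslant\omega^{-2j},$$

so that $n\chi\leqslant1/4$. Thus $R(n,m,r)\geqslant a\Delta_\ell/8$. The result follows from (A.7), $k\leqslant C/\delta$ and $\log\log\omega\geqslant0.9\log\log t$. ∎

**Proof of Corollary 1.** For large $t$ we have $L^2\leqslant(\log t)^{2/\kappa}\leqslant t$. Hence Theorem 2 applies, and $\log(t+L)\asymp\log t$. Since $\delta\geqslant1/L$ and $\log\log t\geqslant\kappa\log L$, we have $\delta^{10/\log\log t}\geqslant e^{-10/\kappa}$. Combine this with Theorem 1. ∎

The last two theorems need least favorable distributions with nearly Fréchet densities.

**Lemma A.4.** *For each $k\geqslant1$ there are $\Delta,r_0>0$ such that the following holds for $r\geqslant r_0$. There is an affine family $F_z$ satisfying (5), with a common $\tau$th quantile, and priors as in Lemma A.2 with $\nu\leqslant C/r$ and $(\theta'-\theta)/\theta'\geqslant\Delta$.*

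**Proof of Lemma A.4.** Divide the responses by $r^\gamma$, so that the Fréchet law becomes $F_0(y)=\exp(-y^{-1/\gamma}/r)$. Let $\psi_1,\psi_2\geqslant0$ be $C^\infty$ functions that are positive exactly on $(2,3)$ and $(3,4)$ respectively. Put

$$F_{a,b}=F_0-(a\psi_1+b\psi_2)/r .$$

Since $F_0'\geqslant c/r$ on $[2,4]$, there is $a_0>0$, independent of $r$, such that $F_{a,b}$ is a distribution function satisfying the rescaled form of (5) for $|a|,|b|\leqslant a_0$. Its $\tau$th quantile is $(\log2)^{-\gamma}<2$, and $\nu\leqslant C/r$. As $r\to\infty$, uniformly in $(a,b)$,

$$\xi(F_{a,b})\to\Gamma(1-\gamma)+f_1(a)+f_2(b),\qquad f_j(u)=\int_0^\infty e^{-y^{-1/\gamma}}\{1-e^{-u\psi_j(y)}\}\,dy .$$

Each $f_j$ is real analytic on $\mathbb R$, with $f_j'>0$, $f_j(0)=0$, $f_j(-\infty)=-\infty$ and $f_j(\infty)<\infty$. The curve $f_1(a)+f_2(b)=0$ is therefore the graph of an analytic function $\beta$ on $(a_*,\infty)$, where $f_1(a_*)=-f_2(\infty)$ and $\beta(0)=0$.

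We claim that no nonzero polynomial vanishes on an arc of this graph. All derivatives of $\psi_2$ vanish at $3$, so for every integer $q\geqslant1$ and all $b\geqslant1$,

$$f_2(\infty)-f_2(b)\geqslant c\,\mathrm{Leb}\{y\in(3,4):\psi_2(y)\leqslant1/b\}\geqslant c_qb^{-1/q}.$$

On the graph, the left-hand side equals $f_1(a)-f_1(a_*)=O(a-a_*)$. Thus $\beta(a)$ grows faster than every power of $1/(a-a_*)$ as $a\downarrow a_*$. A polynomial vanishing on an arc would vanish on the whole graph, by analyticity. Cauchy's bound on the roots of a polynomial in $b$ would then bound $\beta(a)$ by such a power. This proves the claim.

Consequently, the vectors $(a^ib^j)_{1\leqslant i+j\leqslant k}$, for $(a,b)$ on the graph and in $(-a_0,a_0)^2$, lie in no affine hyperplane. Choose points whose vectors are the vertices of a full-dimensional simplex. Its barycenter remains in the convex hull when these points are moved slightly.

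Fix a small $\Delta'>0$ and let $r$ be large. By the intermediate value theorem, each point can be moved slightly in the $b$ direction so that $\xi(F_{a,b})=\Gamma(1-\gamma)$, and also so that $\xi(F_{a,b})=\Gamma(1-\gamma)+\Delta'$. The two representations of the barycenter are the required priors. □

**Proof of Theorem 3.** Under (iii), keep only $\min(m,\lfloor r\rfloor)$ responses per group. Then $\delta\to0$, and Theorem 1 gives (i). Clearly (i) implies (ii).

Suppose that (iii) fails. Then there is a fixed $k$ such that, along a subsequence, either $m\leqslant k$ or $r/m\geqslant n^{1/k}$. Take the priors of Lemma A.4. In the first case $\chi=0$. In the second, $n\chi\leqslant Cn(m/r)^{k+1}\to0$. By Lemma A.2, the minimax risk over $\mathcal P_0$ is eventually at least $\Delta/4$ along the subsequence, so (ii) fails.

For the last claim, let $q$ be the constant quantile. By (5), $q\asymp r^\gamma$, and all conditional densities are of order $r^{-1-\gamma}$ on $[q/2,2q]$. Fix $u\in(0,1/2)$ and condition on the covariates. The number of responses above $(1+u)q$ has mean at most $mn(1-\tau)-cu\,mn/r$. The number above $(1-u)q$ has mean at least $mn(1-\tau)+cu\,mn/r$. Both have variance $O(mn/r)$, and Chebyshev's inequality concludes. ∎

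**Proof of Theorem 4.** *Sufficiency.* Put $\theta=\xi_\tau(0)$, $h=1/\log n$ and $\bar r=\max(r,n^{s/(s+d)})\log n$. By assumption, $\bar r=n^{s/(s+d)+o(1)}$. Split $[-h,h]^d$ into $N_1=\lceil2h\bar r^{1/s}\rceil^d=n^{d/(s+d)+o(1)}$ equal cubes, and set

$$m'=\big\lfloor\min\{r,\ nh^d/(4MN_1)\}\big\rfloor .$$

Then $m'\to\infty$ and $r/m'=n^{o(1)}$. By (A1), the cubes contain at least $nh^d/(2M)$ observations with probability tending to one. Within each cube, form groups of $m'$ observations in the order of their indices, discarding fewer than $m'$. This leaves at least $N_1$ groups.

Given the cube labels, the groups are independent. A group from cube $\mathcal C$ consists of independent draws from $F_{\mathcal C}=\mathbb E\{F(\cdot|X)\mid X\in\mathcal C\}$. Let $Z_{\mathcal C}\sim F_{\mathcal C}^r$. By (A2) and (A3), there is $C_1$ such that $\mathbb P(Z_x>y)\leqslant1/2$ for $y\geqslant C_1\theta$ and $\|x\|\leqslant h$. For such $y$ we have $r\{1-F(y|x)\}\leqslant2\mathbb P(Z_x>y)$, and therefore

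$$\mathbb P(Z_{\mathcal C}>y)\leqslant r\{1-F_{\mathcal C}(y)\}\leqslant2\,\mathbb E\{1-F(y|X)^r\mid X\in\mathcal C\}.$$

Hence $\mathbb E(Z_{\mathcal C}^p)\leqslant C\theta^p$. By (A4), $|F_{\mathcal C}^r-F(\cdot|x)^r|\leqslant Mr/\bar r\to0$ for $x$ in $\mathcal C$ and in the support of $X$. Together with the moment bounds and (A2), this gives $\xi(F_{\mathcal C})/\theta\to1$ uniformly.

Apply Lemma A.1 with a larger constant $M$. Let $k\to\infty$ so slowly that $2k\leqslant m'$ and $(1+4kr/m')^{5k}/N_1\to0$. The resulting estimator is uniformly consistent.

*Necessity.* Suppose that $r\geqslant n^{s/(s+d)+1/k}$ along a subsequence, for a fixed integer $k$. Put $N_0=\lceil n^{1/(s+d)}\rceil$. Let $X$ be uniform on the union of the cubes of side $1/(2N_0)$ centered at $j/N_0$, for $j\in\{-N_0,\dots,N_0\}^d$. Its density is at most one, and (A1) holds with $M=3^d$.

Give each cube a distribution drawn independently from one of the two priors of Lemma A.4. Both curves are then constant and (5) holds. Distinct cubes are at least $1/(2N_0)$ apart, and their distribution functions differ by $O(1/r)=o(N_0^{-s})$. So (A4) holds for large $n$.

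By Chernoff's bound, with probability tending to one no cube contains more than $2n^{s/(s+d)}$ observations. Conditionally on such covariates, Lemma A.2 bounds the distance between the two laws of the data by

$$C(2N_0+1)^d\,\big(n^{s/(s+d)}/r\big)^{k+1}\leqslant Cn^{-1/k}\to0 .$$

The two extremiles differ by a fixed proportion, so no estimator is uniformly consistent. ∎
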